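# Optimal Pairwise Bounds on Value Differences in Finite MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how tightly the structure of a finite Markov decision process (MDP) constrains the differences between its optimal values. Wang, Dong and Shao bounded these differences by state and action distances built on the earth mover's distance. We define new distances by a recursion that transports unequal masses. They bound the same differences, never exceed the earlier distances, and can be smaller by a factor proportional to the effective horizon. We determine the largest possible gain, up to an absolute constant, for every horizon and every scale of distance. We also prove that, on every MDP, the new state bound is the best that an induction with convex constraints on pairs of values can give.

## 1 Introduction

Two states of a Markov decision process (MDP) that offer similar choices with similar consequences should be worth about the same. Transfer and abstraction methods rely on quantitative forms of this principle, and their guarantees are only as good as the distance that they use.

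Our starting point is Theorem 3 of [Wang *et al.*, 2019]. For a discount factor $\rho\in(0,1)$ and the effective horizon $H=1/(1-\rho)$, it states that

$$|\mathcal V^*_u-\mathcal V^*_v|\le H\,\delta^*_{\rm S}(u,v),\qquad |\mathcal Q^*_\alpha-\mathcal Q^*_\beta|\le H\,\delta^*_{\rm A}(\alpha,\beta).$$

Here $\delta^*_{\rm S}$ and $\delta^*_{\rm A}$ combine the Hausdorff distance with the earth mover's distance (EMD). A known refinement treats the two directions separately and lets an action be matched by a mixture of actions [de Alfaro *et al.*, 2008; Chatterjee *et al.*, 2010]. The resulting distance $\bar\kappa\le\delta^*_{\rm S}$ is the smallest earlier bound of this kind that we know of.

All these recursions pay for a discrepancy between transition probabilities at the step where it occurs. Discrepancies at different steps therefore add up, even when their effects cancel. We let the two sides of a match carry different masses and pass the imbalance on to the next step. This leads to the following contributions.

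1. We define recursive state and action distances $d_{\rm S}$ and $d_{\rm A}$ (Sec. 4.1), approximate them by linear programming (Sec. 4.2), and show that they are pseudometrics (Sec. 4.3).
2. We prove that $|\mathcal V^*_u-\mathcal V^*_v|\le H d_{\rm S}(u,v)$ with $d_{\rm S}\le\bar\kappa\le\delta^*_{\rm S}$, and we improve the action bound likewise (Sec. 4.4).
3. We prove that no convex pairwise induction improves on $d_{\rm S}$, at any pair of states of any MDP (Sec. 4.4).
4. We show that, at pairs where $\bar\kappa$ is of order $k$, the largest possible gain $\bar\kappa/d_{\rm S}$ is of exact order
$$\Gamma(k)=\min\Big\{H,\ \sqrt{H\ln(e/k)}\Big\}\tag{1}$$
(Secs. 4.5 and 5). In particular, a value bound of order $H$ can drop to order $\sqrt H$, and for close states a full factor $H$ can be removed.

## 2 Related Work

### 2.1 Bisimulation and Simulation Metrics

[Ferns *et al.*, 2004] bounded value differences by a metric that matches identical actions, and [Tao *et al.*, 2025] studied its extension to pairs of MDPs. [Taylor *et al.*, 2008] matched different actions by the Hausdorff distance. Apart from the base cases, their metric is the one in Theorem 3 of [Wang *et al.*, 2019]. [van Breugel and Worrell, 2005] and [de Alfaro *et al.*, 2008] characterized such distances by real-valued logics. These logics can shift a function by a constant at no cost, and [Chatterjee *et al.*, 2010] note that the shifts are necessary for their results. Our Thm. 2 identifies the distance that arises when free shifts are left out and convex combinations are allowed.

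### 2.2 Unbalanced Transport and Skewed Distances

We take semi-couplings from [Chizat *et al.*, 2018]; see also [Liero *et al.*, 2018] and the two-witness liftings of [Barthe and Olmedo, 2013]. For differential privacy, [Chatzikokolakis *et al.*, 2014] and [Chistikov *et al.*, 2018] replaced the difference of two values by another fixed comparison, such as a skewed difference. Recording all skews at once is the idea behind privacy profiles [Balle *et al.*, 2018]. Our recursion records all skews and lets the skew change along a trajectory.

### 2.3 The Cost of Stepwise Couplings

For processes of length $n$, [Acciaio *et al.*, 2025] proved that adapted total variation is at most $2n-1$ times total variation, and that this is sharp. [Beiglböck and Zona, 2025] proved a Pinsker inequality for it with a factor $\sqrt n$. The maximal variation of a bounded martingale [Mertens and Zamir, 1977] involves the same square root of a logarithm as Eq. 1. These results are the closest analogues of the two regimes of $\Gamma$. They concern given process laws, whereas we also optimize over matchings of states and actions. Our proofs do not use them.

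## 3 Graph Representation of MDPs

We use the bipartite graph $G_M$ of [Wang *et al.*, 2019], with state nodes $V$ and action nodes $\Lambda$. The actions available at $u$ form the set $N_u$. An action $\alpha$ has a distribution $p_\alpha$ on $V$ and an expected reward $r(\alpha)\in[0,1]$. We give each absorbing state (one without actions) a self-loop with reward 0, which changes no value. A *mixed action* is a distribution $\pi$ on $\Lambda$. We identify $\alpha$ with its point mass and extend functions of actions linearly to mixed actions.

A *ground cost* is a function $c:\Lambda^2\to[0,1]$ that vanishes on the diagonal, obeys the triangle inequality, and satisfies $r(\alpha)-r(\beta)\le c(\alpha,\beta)$. The default is $\delta_{\rm rwd}(\alpha,\beta)=|r(\alpha)-r(\beta)|$. The recursions below see rewards only through $c$, so their bounds will apply to all *admissible* rewards

$$\mathcal R=\{s\in[0,1]^\Lambda:\ s(\alpha)-s(\beta)\le c(\alpha,\beta)\ \text{ for all }\alpha,\beta\}.$$

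For $s\in\mathcal R$ and $f\in[0,1]^V$, put

$$Q_{s,f}(\alpha)=(1-\rho)s(\alpha)+\rho\langle p_\alpha,f\rangle,\qquad T_sf(u)=\max_{\alpha\in N_u}Q_{s,f}(\alpha).$$

Let $\mathcal V^*$ and $\mathcal Q^*$ be the optimal values for the reward $s$. The contraction $T_s$ has the fixed point $f=\mathcal V^*/H$, and $Q_{s,f}=\mathcal Q^*/H$ for this $f$.

Let $\delta_{\rm EMD}(p,q;\gamma)$ be the least expected cost $\gamma$ over couplings of $p$ and $q$. With the parameters $C_{\rm S}=1$ and $C_{\rm A}=\rho$ of their Theorem 3, the distances of [Wang *et al.*, 2019] satisfy

$$\delta^*_{\rm A}(\alpha,\beta)=(1-\rho)\delta_{\rm rwd}(\alpha,\beta)+\rho\,\delta_{\rm EMD}(p_\alpha,p_\beta;\delta^*_{\rm S}),$$

and $\delta^*_{\rm S}(u,v)$ is the Hausdorff distance between $N_u$ and $N_v$ under $\delta^*_{\rm A}$. There are three exceptions: $\delta^*_{\rm S}$ is 0 on the diagonal, 1 if exactly one state is absorbing, and a prescribed number in $[0,1]$ if both are.

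The refinement mentioned in Sec. 1, written for action rewards, is the fixed point $\kappa\in[0,1]^{V\times V}$ of

$$\mathcal B\gamma(u,v)=\max_{\alpha\in N_u}\ \min_{\pi\text{ on }N_v}\Big[(1-\rho)\,\delta_{\rm EMD}(\alpha,\pi;c)+\rho\,\delta_{\rm EMD}(p_\alpha,p_\pi;\gamma)\Big].\tag{2}$$

We write $\bar\kappa(u,v)=\max\{\kappa(u,v),\kappa(v,u)\}$. Since $\mathcal B$ is a monotone contraction, $\gamma\le\mathcal B\gamma$ implies $\gamma\le\kappa$, and $\gamma\ge\mathcal B\gamma$ implies $\gamma\ge\kappa$.

## 4 The Structural Similarities

We attach a function of two masses to each ordered pair of nodes. A *profile* $D$ on a finite set assigns to each pair $(x,y)$ a sublinear (convex and positively homogeneous) function of $a,b\ge0$ with

$$(a-b)^+\le D(x,y;a,b)\le a.$$

It should be read as an upper bound on $af(x)-bf(y)$ for a value function $f$. By homogeneity, $D$ is determined by

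$$\hat D(x,y;z)=D(x,y;1+z,1-z)-z,\qquad z\in[-1,1].$$

This function is convex and lies between $|z|$ and 1, so it is 1-Lipschitz in the *skew* $z$. In particular, profiles are continuous.

### 4.1 The Recursive Similarity Measure

#### The Base Case

Rewards are compared by the profile

$$D_{\rm rwd}(\alpha,\beta;a,b)=(a-b)^++\min\{a,b\}\,c(\alpha,\beta),$$

for which $\hat D_{\rm rwd}(\alpha,\beta;z)=|z|+(1-|z|)\,c(\alpha,\beta)$.

#### The Recursion for Action Similarity

Let $\mu$ and $\nu$ be nonnegative vectors. A *semi-coupling* of them is a pair $(F,F')$ of nonnegative matrices such that $F$ has row sums $\mu$ and $F'$ has column sums $\nu$. Ordinary couplings are the case $F=F'$. Define

$$U(\mu,\nu;D)=\min_{(F,F')}\ \sum_{x,y}D(x,y;F_{xy},F'_{xy}).$$

Given a profile $D_{\rm S}$ on $V$, we compare mixed actions by

$$D_{\rm A}(\pi,\pi';a,b)=(1-\rho)\,U(a\pi,b\pi';D_{\rm rwd})+\rho\,U(ap_\pi,bp_{\pi'};D_{\rm S}).\tag{3}$$

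#### The Recursion for State Similarity

States are compared by

$$D_{\rm S}(u,v;a,b)=\max_{\alpha\in N_u}\ \min_{\pi\text{ on }N_v}D_{\rm A}(\alpha,\pi;a,b).\tag{4}$$

We abbreviate Eqs. 3–4 as $D_{\rm S}=\Phi(D_{\rm S})$. Thm. 1 will show that there is exactly one solution. The new distances are

$$d_{\rm S}(u,v)=\max\{D_{\rm S}(u,v;1,1),\,D_{\rm S}(v,u;1,1)\},$$
$$d_{\rm A}(\alpha,\beta)=\max\{D_{\rm A}(\alpha,\beta;1,1),\,D_{\rm A}(\beta,\alpha;1,1)\},$$

and the corresponding similarities are $1-d_{\rm S}$ and $1-d_{\rm A}$.

A probabilistic form of the recursion will be useful. For distributions $p$ and $q$, a *$z$-plan* from $p$ to $q$ is a finitely supported random triple $(X,Y,Z)$, with $Z\in[-1,1]$, such that

$$\mathbb E[(1+Z)\mathbf 1_{X=x}]=(1+z)p(x),\qquad \mathbb E[(1-Z)\mathbf 1_{Y=y}]=(1-z)q(y)\tag{5}$$

for all $x,y$. Summing over $x$ shows that $\mathbb EZ=z$.

A semi-coupling of $(1+z)p$ and $(1-z)q$ yields a $z$-plan: draw $(X,Y)$ from $(F+F')/2$ and let $Z$ be the value of $(F-F')/(F+F')$ there. The cost of the semi-coupling is then $z+\mathbb E\hat D(X,Y;Z)$. Conversely, weighting a $z$-plan by $1+Z$ and by $1-Z$ yields a semi-coupling, whose cost is at most this quantity by sublinearity. Hence

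$$\hat D_{\rm A}(\alpha,\pi;z)=\min\Big[(1-\rho)\,\mathbb E\hat D_{\rm rwd}(X',Y';Z')+\rho\,\mathbb E\hat D_{\rm S}(X,Y;Z)\Big],\tag{6}$$

where $(X',Y',Z')$ ranges over $z$-plans from $\alpha$ to $\pi$, and $(X,Y,Z)$ over $z$-plans from $p_\alpha$ to $p_\pi$.

### 4.2 Computation

Fix rational tolerances $\eta,\epsilon\in(0,1]$. Put $J=\lceil H\ln(4/\epsilon)\rceil$, $\eta'=\eta/(2J)$ and $\epsilon'=\epsilon/(8J)$. Let the grid $\Xi$ consist of $0$, $\pm1$ and the numbers $\pm\epsilon'(1+\eta')^i$, $i\ge0$, that lie in $(-1,1)$.

For a table $\boldsymbol S$ on $V^2\times\Xi$, let ${\rm LP}(\alpha,N,z;\boldsymbol S)$ be the minimum in Eq. 6 with three changes:

- $\hat D_{\rm S}$ is replaced by $\boldsymbol S$;
- the skews are restricted to $Z\in\Xi$ and $Z'\in\{-1,0,1\}$;
- we also minimize over $\pi$ on $N$.

By Eq. 5, this is a linear program in $\pi$ and the laws of the two plans.

**Algorithm 1** Profiles of an MDP graph

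1. $\boldsymbol S^{(0)}\leftarrow\mathbf 1$.
2. For $j=1,\dots,J$:
   - $\boldsymbol A^{(j)}(\alpha,\beta)\leftarrow{\rm LP}(\alpha,\{\beta\},0;\boldsymbol S^{(j-1)})$ for all $\alpha,\beta$;
   - $\boldsymbol S^{(j)}(u,v;z)\leftarrow\max_{\alpha\in N_u}{\rm LP}(\alpha,N_v,z;\boldsymbol S^{(j-1)})$ for all $u,v$ and $z\in\Xi$;
   - round each entry up to a multiple of $\epsilon'$ and cap it at 1.
3. Return $\boldsymbol S^{(J)}(\cdot,\cdot;0)$ and $\boldsymbol A^{(J)}$, taking the larger of the two directions for each pair.

**Proposition 1 (Accuracy)** *Each output of Algorithm 1 lies in $[d,(1+\eta)d+\epsilon]$, where $d$ is the corresponding value of $d_{\rm S}$ or $d_{\rm A}$.*

*Proof.* We show by induction that, on the grid,

$$\hat D_{\rm S}\le\boldsymbol S^{(j)}\le(1+\eta')^j\big(\hat D_{\rm S}+\rho^j+2j\epsilon'\big).$$

This holds for $j=0$. The lower bound persists because the program restricts the plans and we round upwards.

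For the upper bound, take an optimal $\pi$ and optimal plans in Eqs. 4 and 6. Round $Z$ and $Z'$ randomly to the adjacent permitted values, preserving their conditional means. Eq. 5 still holds. The reward term is unchanged, since $\hat D_{\rm rwd}$ is affine on $[-1,0]$ and on $[0,1]$. The skew $Z$ moves by at most $\eta'|Z|+\epsilon'$. As $\hat D_{\rm S}$ is 1-Lipschitz and at least $|Z|$, its value after rounding is at most $(1+\eta')\hat D_{\rm S}(X,Y;Z)+\epsilon'$. Rounding the table adds at most $\epsilon'$, which completes the step.

The same step gives the same bounds for $\boldsymbol A^{(j)}$ in terms of $\hat D_{\rm A}$. Finally, $(1+\eta')^J\le1+\eta\le2$ and $\rho^J+2J\epsilon'\le\epsilon/2$. □

**Space and time complexity.** The grid has $O(\eta^{-1}J\log(J/\epsilon))$ points. Each program has $O(|V|^2|\Xi|+|\Lambda|^2)$ variables, and rounding keeps the bit lengths polynomial. For rational input, the total cost is polynomial in the input size, $H$, $1/\eta$ and $\log(1/\epsilon)$.

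### 4.3 Mathematical Properties

**Lemma 1 (Boundedness & Monotonicity)** *$\Phi$ maps profiles to profiles. If $\hat D\le\hat D'+t$ with $t\ge0$, then $\widehat{\Phi(D)}\le\widehat{\Phi(D')}+\rho t$.*

*Proof.* Semi-couplings can be added and scaled, so $U$ is sublinear in $(\mu,\nu)$. For fixed $\alpha$, the minimum in Eq. 4 runs over nonnegative vectors $b\pi$ of total mass $b$. It is therefore sublinear in $(a,b)$, and so is the maximum over $\alpha$. Summing the bounds on $D$ gives $(a-b)^+\le U\le a$ when $\mu$ and $\nu$ have masses $a$ and $b$. The second claim follows from Eq. 6. □

**Theorem 1 (Unique Existence)** *The recursion of Sec. 4.1 has a unique solution $D_{\rm S}$, and $\Phi^j(D)\to D_{\rm S}$ for every profile $D$.*

*Proof.* Profiles form a complete metric space under $\|\hat D-\hat D'\|_\infty$, and $\Phi$ is a $\rho$-contraction by Lemma 1. □

We next identify the solution. For a set $\mathcal F$ of $[0,1]$-valued functions that contains the constants in $[0,1]$, define the profile

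$$D_{\mathcal F}(x,y;a,b)=\sup_{f\in\mathcal F}\ \big(af(x)-bf(y)\big).$$

We call such a set a *convex lattice* if it is closed under pointwise maxima, pointwise minima and convex combinations. For $a,b\ge0$, each of these operations preserves an inequality $af(x)-bf(y)\le t$. So the convex lattice generated by $\mathcal F$ has the same profile as $\mathcal F$.

The set $\mathcal R$ is a convex lattice, and $D_{\mathcal R}=D_{\rm rwd}$. Indeed,

$$as(\alpha)-bs(\beta)\le(a-b)^++\min\{a,b\}\big(s(\alpha)-s(\beta)\big)\le D_{\rm rwd}(\alpha,\beta;a,b),$$

with equality for $s=1-c(\alpha,\cdot)$ if $a\ge b$, and for $s=c(\cdot,\beta)$ if $a\le b$.

**Lemma 2 (Duality)** *If $\mathcal F$ is a convex lattice, then $U(\mu,\nu;D_{\mathcal F})=\sup_{f\in\mathcal F}\langle\mu-\nu,f\rangle$.*

*Proof.* We may replace $\mathcal F$ by its closure. For every semi-coupling, $\langle\mu-\nu,f\rangle=\sum_{x,y}(F_{xy}f(x)-F'_{xy}f(y))$. This proves "$\ge$".

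For the converse, first let $\mu$ and $\nu$ be strictly positive. The sublinear function $U$ has a subgradient $(f,-g)$ at $(\mu,\nu)$. By homogeneity, $\langle\mu',f\rangle-\langle\nu',g\rangle\le U(\mu',\nu';D_{\mathcal F})$ for all $\mu',\nu'\ge0$, with equality at $(\mu,\nu)$. Taking multiples of point masses gives

$$af(x)-bg(y)\le D_{\mathcal F}(x,y;a,b)\qquad\text{for all }x,y\text{ and all }a,b\ge0.$$

Thus no line separates $(f(x),-g(y))$ from the closed convex set $\{(h(x),-h(y)):h\in\mathcal F\}-\mathbb R_+^2$. So there is $h_{xy}\in\mathcal F$ with $h_{xy}(x)\ge f(x)$ and $h_{xy}(y)\le g(y)$.

As in the lattice argument of [Stone, 1948], put $h=\max_x\min_yh_{xy}\in\mathcal F$. Then $f\le h\le g$, and so $\langle\mu-\nu,h\rangle\ge U(\mu,\nu;D_{\mathcal F})$.

For general $\mu$ and $\nu$, add $1/j$ to every coordinate and let $j\to\infty$ along a convergent subsequence of optimal semi-couplings. □

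**Lemma 3 (Exactness of One Step)** *If $\mathcal F$ is a convex lattice on $V$, then*

$$\Phi(D_{\mathcal F})(u,v;a,b)=\sup_{s\in\mathcal R,\ f\in\mathcal F}\big(a\,T_sf(u)-b\,T_sf(v)\big).$$

*Proof.* Again we may take $\mathcal F$ closed. Apply Lemma 2 to $\mathcal R$ and to $\mathcal F$. With $D_{\mathcal F}$ in place of $D_{\rm S}$, the right side of Eq. 3 becomes

$$\sup_{s\in\mathcal R,\ f\in\mathcal F}\big(a\,Q_{s,f}(\pi)-b\,Q_{s,f}(\pi')\big).\tag{7}$$

Set $\pi=\alpha$. The expression is affine in $(s,f)$ and in $\pi'$, and both range over compact convex sets. By the minimax theorem, the minimum of Eq. 7 over $\pi'$ on $N_v$ is $\sup_{s,f}(aQ_{s,f}(\alpha)-bT_sf(v))$. Now maximize over $\alpha\in N_u$. □

Let $\mathcal G_0$ be the set of constants in $[0,1]$, and let $\mathcal G_{j+1}$ be the convex lattice generated by

$$\mathcal T_j=\{T_sf:\ s\in\mathcal R,\ f\in\mathcal G_j\}.$$

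Since $T_tt=t$ for a constant $t$, each $\mathcal T_j$ contains the constants, and the sets $\mathcal G_j$ increase. Their union $\mathcal G$ is a convex lattice. Its members are the values of finite games played on the MDP: between moves, the agent, an opponent and chance select the next admissible reward and the rest of the game.

**Theorem 2 (Representation & Metric Properties)** *We have $D_{\rm S}=D_{\mathcal G}$, and*

$$d_{\rm S}(u,v)=\sup_{f\in\mathcal G}|f(u)-f(v)|,\qquad d_{\rm A}(\alpha,\beta)=\sup_{s\in\mathcal R,\ f\in\mathcal G}|Q_{s,f}(\alpha)-Q_{s,f}(\beta)|.$$

*In particular, $d_{\rm S}$ and $d_{\rm A}$ are pseudometrics.*

*Proof.* Lemma 3 gives $D_{\mathcal G_{j+1}}=D_{\mathcal T_j}=\Phi(D_{\mathcal G_j})$. By Thm. 1, $D_{\mathcal G}=\lim_jD_{\mathcal G_j}=D_{\rm S}$. This gives the first formula, and Eq. 7 with $\mathcal F=\mathcal G$ gives the second. □

### 4.4 Bounding Differences Between Optimal Values

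**Theorem 3 (Bounds on Differences of Optimal Values)** *For every admissible reward, and in particular for $r$, all states $u,v$ and all actions $\alpha,\beta$ satisfy*

$$|\mathcal V^*_u-\mathcal V^*_v|\le\frac{d_{\rm S}(u,v)}{1-\rho},\qquad|\mathcal Q^*_\alpha-\mathcal Q^*_\beta|\le\frac{d_{\rm A}(\alpha,\beta)}{1-\rho}.$$

*Moreover, $d_{\rm S}\le\bar\kappa$. For $c=\delta_{\rm rwd}$, we also have $\bar\kappa\le\delta^*_{\rm S}$ and $d_{\rm A}\le\delta^*_{\rm A}$.*

*Proof.* The functions $T_s^j0$ belong to $\mathcal G$ and converge to $\mathcal V^*/H$. Thm. 2 therefore gives both value bounds.

Let $\gamma=D_{\rm S}(\cdot,\cdot;1,1)$. Restricting Eq. 3 to $F=F'$ shows that

$$D_{\rm A}(\alpha,\pi;1,1)\le(1-\rho)\,\delta_{\rm EMD}(\alpha,\pi;c)+\rho\,\delta_{\rm EMD}(p_\alpha,p_\pi;\gamma).\tag{8}$$

Hence $\gamma\le\mathcal B\gamma$, and so $\gamma\le\kappa$.

Now let $c=\delta_{\rm rwd}$. We check that $\mathcal B\delta^*_{\rm S}\le\delta^*_{\rm S}$.

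- For distinct non-absorbing states, restrict $\pi$ in Eq. 2 to single actions.
- On the diagonal, both sides vanish.
- If exactly one state is absorbing, the right side is 1.
- If both are absorbing, the left side is $\rho\,\delta^*_{\rm S}(u,v)$.

Thus $\kappa\le\delta^*_{\rm S}$, and Eq. 8 then gives $d_{\rm A}\le\delta^*_{\rm A}$. □

The earlier bounds are proved by showing that a Bellman update keeps each pair $(f(u),f(v))$ in a strip around the diagonal. One could try other shapes. A *pairwise invariant* is a family of closed sets $K(u,v)\subseteq[0,1]^2$ such that

$$\mathcal K=\{f:\ (f(u),f(v))\in K(u,v)\text{ for all }u,v\}$$

is nonempty and $T_s\mathcal K\subseteq\mathcal K$ for every $s\in\mathcal R$. Such a family certifies that $|\mathcal V_u^*-\mathcal V_v^*|/H$ is at most the *width* of $K(u,v)$, defined as $\max\{|x-y|:(x,y)\in K(u,v)\}$. In the spirit of the best abstractions of [Cousot and Cousot, 1979], we determine the best possible widths.

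**Theorem 4 (Optimality)** *In every finite MDP, every pairwise invariant with convex sets has width at least $d_{\rm S}(u,v)$ at each pair $(u,v)$. One such invariant attains equality at all pairs. If each state has a single action, the lower bound holds without convexity.*

*Proof.* We first note that a convex set in $[0,1]^2$ containing the diagonal is closed under coordinatewise maxima and minima. It suffices to consider two of its points with $x_1\le x_2$ and $y_1\ge y_2$, whose maximum is $(x_2,y_1)$. If $x_2\le y_1$, this point lies between $(x_1,y_1)$ and $(y_1,y_1)$. Otherwise it lies between $(x_2,y_2)$ and $(x_2,x_2)$. The reflection $(x,y)\mapsto(1-x,1-y)$ handles minima.

Consider a pairwise invariant. The set $\mathcal K$ is closed and nonempty, so it contains the fixed point of every $T_s$. Constant rewards show that $\mathcal G_0\subseteq\mathcal K$.

Suppose that $\mathcal G_j\subseteq\mathcal K$, so that $\mathcal T_j\subseteq\mathcal K$. Let $K'(u,v)$ be the convex hull of $\{(f(u),f(v)):f\in\mathcal T_j\}$. If $K(u,v)$ is convex, then $K'(u,v)\subseteq K(u,v)$. The same inclusion holds when each state has one action, because $\mathcal T_j$ is then convex. By the first paragraph, the sets $K'(u,v)$ define a convex lattice, which lies between $\mathcal T_j$ and $\mathcal K$. Hence $\mathcal G_{j+1}\subseteq\mathcal K$. We conclude that $\mathcal G\subseteq\mathcal K$, and Thm. 2 gives the lower bound.

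For equality, let $K(u,v)$ consist of the points of $[0,1]^2$ that satisfy

$$ax-by\le D_{\rm S}(u,v;a,b)\quad\text{and}\quad ay-bx\le D_{\rm S}(v,u;a,b)$$

for all $a,b\ge0$. Its width is at most $d_{\rm S}(u,v)$. The set $\mathcal K$ is a convex lattice containing $\mathcal G$, and $D_{\mathcal K}=D_{\rm S}$. Lemma 3 and $\Phi(D_{\rm S})=D_{\rm S}$ show that it is invariant. □

The recursion also yields a closed-form bound in terms of a Hellinger discrepancy, with no matching of successors fixed in advance. It saves a factor $\sqrt H$, as variance arguments do for estimated models [Azar *et al.*, 2013].

**Corollary 1 (Hellinger Bound)** *Let $\mathcal E\subseteq V^2$, $\epsilon\ge0$ and $h\in[0,1]$. Suppose that for each $(u,v)\in\mathcal E$ and $\alpha\in N_u$ there are $\beta\in N_v$ with $c(\alpha,\beta)\le\epsilon$ and a semi-coupling of $p_\alpha$ and $p_\beta$, supported on $\mathcal E$, with $\sum\sqrt{F_{xy}F'_{xy}}\ge1-h^2$. Then $D_{\rm S}(u,v;1,1)\le\epsilon+h\sqrt{2H}$ on $\mathcal E$.*

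*Proof.* Let $\sigma=(1-\rho)/(1-\rho+\rho h^2)$, so that $\sigma=1-\rho+\rho\sigma(1-h^2)$. Put

$$W_\sigma(a,b)=\epsilon a+\tfrac12(a-b)+\tfrac12\sqrt{(a+b)^2-4\sigma^2ab}.$$

Let $t\ge0$ be least such that $D_{\rm S}(u,v;a,b)\le W_\sigma(a,b)+t(a+b)$ on $\mathcal E$. For matched actions, $D_{\rm rwd}\le W_1$. The function $\sqrt{m^2-n^2}$ is superadditive on the cone $m\ge n\ge0$ and decreases in $n$. Therefore

$$(1-\rho)W_1(a,b)+\rho\sum_{x,y}W_\sigma(aF_{xy},bF'_{xy})\le W_\sigma(a,b).$$

Eqs. 3–4 now give $t\le\rho t$, so $t=0$. Finally, $W_\sigma(1,1)=\epsilon+\sqrt{1-\sigma^2}$ and $1-\sigma^2\le2(1-\sigma)\le2Hh^2$. □

### 4.5 Bounding the Gain

We now limit how far $d_{\rm S}$ can fall below $\bar\kappa$. The skew evolves as a martingale. The EMD pays for its increments, whereas our recursion pays for its size. We compare the two costs by an auxiliary function, following the method of [Burkholder, 1984].

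**Lemma 4 (Balancing)** *Let $(X,Y,Z)$ be a $z$-plan from $p$ to $q$ with $|z|\le1/4$, and let $\gamma$ be a $[0,1]$-valued cost. Then*

$$\delta_{\rm EMD}(p,q;\gamma)\le\mathbb E\gamma(X,Y)+\tfrac43\,\mathbb E|Z-z|.$$

*Proof.* Weight the law of $(X,Y)$ by $\min\{1,\frac{1+Z}{1+z},\frac{1-Z}{1-z}\}$. By Eq. 5, the resulting marginals are at most $p$ and $q$. The weight is at least $1-\frac43|Z-z|$. Complete the weighted law to a coupling, at cost at most 1 per unit of missing mass. □

**Lemma 5 (Comparison)** *Let $C_1,C_2,\theta\ge0$ and $z_0=1/(4+C_2)$. Let $\varphi$ be continuous with $0\le\varphi(z)\le C_1|z|$. Suppose that every $[-1,1]$-valued $Z$ with mean $z\in[-z_0,z_0]$ satisfies*

$$2\,\mathbb E|Z-z|\le\mathbb E\varphi(Z)-\varphi(z)+(C_2|z|+\theta)/H.\tag{9}$$

*Then $\bar\kappa\le(4+C_1+C_2)\,d_{\rm S}+\theta$.*

*Proof.* Put $C=4+C_1+C_2$ and

$$t=\max_{u,v,z}\ \big[\kappa(u,v)-C\hat D_{\rm S}(u,v;z)+\varphi(z)-\theta\big].$$

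It suffices to prove $t\le0$ and then set $z=0$. Suppose that $t>0$, with the maximum attained at $(u,v,z)$. Then $1\ge\kappa(u,v)>(4+C_2)|z|$, so $|z|<z_0\le1/4$.

Choose $\alpha$ attaining the maximum in $\kappa(u,v)=\mathcal B\kappa(u,v)$. Choose $\pi$ on $N_v$ and plans that minimize Eq. 6 for this $\alpha$. Write $R=\mathbb E\hat D_{\rm rwd}(X',Y';Z')$ and $S=\mathbb E\hat D_{\rm S}(X,Y;Z)$. By Eq. 4,

$$(1-\rho)R+\rho S\le\hat D_{\rm S}(u,v;z).$$

The formula for $\hat D_{\rm rwd}$ gives $R\ge\mathbb Ec(X',Y')$ and $R\ge\mathbb E|Z'|\ge|z|$. So Lemma 4 gives $\delta_{\rm EMD}(\alpha,\pi;c)\le R+\frac83R\le4R$. Applying Lemma 4 to the transitions, and then the definition of $t$ and Eq. 9, we obtain

$$\begin{aligned}\kappa(u,v)&\le4(1-\rho)R+\rho\big[\mathbb E\kappa(X,Y)+2\,\mathbb E|Z-z|\big]\\&\le4(1-\rho)R+\rho\big[CS-\varphi(z)+\theta+t+(1-\rho)(C_2|z|+\theta)\big]\\&\le C\big[(1-\rho)R+\rho S\big]-\varphi(z)+\theta+\rho t.\end{aligned}$$

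The last line uses $\varphi(z)\le C_1R$ and $|z|\le R$. Thus $t\le\rho t$, a contradiction. □

**Theorem 5 (Size of the Gain)** *If $k=\bar\kappa(u,v)>0$, then*

$$\frac{k}{41\,\Gamma(k)}\le d_{\rm S}(u,v)\le k.$$

*Proof.* The upper bound is in Thm. 3. Since $\mathbb E|Z-z|\le\mathbb E|Z|+|z|$, Eq. 9 holds with $\varphi(z)=2|z|$, $C_1=2$, $C_2=4H$ and $\theta=0$. Hence $k\le10H\,d_{\rm S}(u,v)$. This settles the case where $\ell=\ln(e/k)$ is at least $H$.

Now let $\ell<H$. Put

$$\theta=k/2,\qquad B=4\sqrt{H/\ell}\ge4,\qquad C_2=2H/B,\qquad z_0=1/(4+C_2).$$

Let $\psi$ be the even, continuously differentiable function on $\mathbb R$ with $\psi(0)=0$, with $\psi''(x)=1/(|x|+\theta z_0)$ for $|x|<3z_0$, and with $\psi''(x)=0$ for $|x|>3z_0$. Then

$$0\le\psi(x)\le|x|\ln(1+3/\theta)\le2\ell\,|x|.$$

Fix $|z|\le z_0$ and put $w=|z|+\theta z_0$. On $(z-w,z+w)$ we have $\psi''\ge1/(2w)$. So

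$$\Delta(\xi)=\psi(z+\xi)-\psi(z)-\psi'(z)\xi$$

is at least $\xi^2/(4w)$ for $|\xi|\le w$. By convexity, it is at least $|\xi|/4$ for $|\xi|\ge w$. In both cases $|\xi|\le B\Delta(\xi)+w/B$, by the inequality of arithmetic and geometric means in the first and by $B\ge4$ in the second.

Substitute $\xi=Z-z$ and take expectations. Since $2w/B=C_2w/H$ and $C_2z_0\le1$, Eq. 9 holds for $\varphi=2B\psi$. We may take $C_1=4B\ell=16\sqrt{H\ell}$, and $C_2=\frac12\sqrt{H\ell}$. As $H\ell\ge1$, Lemma 5 gives $k/2\le20.5\sqrt{H\ell}\;d_{\rm S}(u,v)$. □

## 5 Examples

We evaluate the bounds analytically on two families of MDPs. In both, each state has exactly one action, rewards lie in $\{0,1\}$, and $c=\delta_{\rm rwd}$. Then $\kappa=\bar\kappa=\delta^*_{\rm S}$ is the pseudometric of [Ferns *et al.*, 2004], so the gains owe nothing to the mixing of actions.

Call a coupling of two trajectories *stepwise* if, given the joint past, it couples the two next-state distributions. Unrolling Eq. 2 gives the familiar formula (cf. [Ferns and Precup, 2014])

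$$\kappa(u,v)=\min_{\rm stepwise}\ (1-\rho)\,\mathbb E\sum_{t\ge0}\rho^t\,|r(X_t)-r(Y_t)|,\qquad X_0=u,\ Y_0=v.\tag{10}$$

**Lemma 6 (Twin Chains)** *Let $P$ and $P'$ be laws of full support on words of length $n$ over a finite alphabet. Suppose that each prefix $w$ has states $u_w$ and $v_w$ with equal rewards, and that $u_w=v_w$ when $|w|=n$. For $|w|<n$, suppose that $u_w$ moves to $u_{w\sigma}$ with $\sigma\sim P(\cdot\mid w)$, and that $v_w$ moves to $v_{w\sigma}$ with $\sigma\sim P'(\cdot\mid w)$. Then $d_{\rm S}(u_\emptyset,v_\emptyset)$ is at most the total variation distance between $P$ and $P'$.*

*Proof.* Let $\tau(w)$ be the sum of $(P-P')^+$ over the complete words that extend $w$. We prove $D_{\rm S}(u_w,v_w;P(w),P'(w))\le\tau(w)$ by backward induction. For $|w|=n$, Thm. 2 gives equality.

For $|w|<n$, the first $U$ in Eq. 3 is at most $(P(w)-P'(w))^+\le\tau(w)$. For the second, place the masses $P(w\sigma)$ and $P'(w\sigma)$ on the pair $(u_{w\sigma},v_{w\sigma})$. By sublinearity and induction, the cost is at most $\sum_\sigma\tau(w\sigma)=\tau(w)$. The other direction is symmetric. □

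### 5.1 A Case Study

Let $n$ be the least even integer with $n\ge H+1$, and let $\omega\in(0,1)$. Two states $o_0$ and $o_1$ have self-loops with rewards 0 and 1. Write $o_t$ for $o_{t\bmod2}$. The remaining states $u_t,v_t$ $(0\le t<n)$ have reward 0, and we set $u_n=v_n=o_0$.

The state $u_t$ moves to $u_{t+1}$ or $o_t$ with equal probabilities. The state $v_t$ moves to $v_{t+1}$ with probability $(1+m_t)/2$ and otherwise to $o_t$, where

$$m_t=\frac{\omega2^t}{1-\omega+\omega2^t}.$$

These are twin chains over the alphabet {advance, exit}, with letters after the first exit ignored. The law $P$ is uniform, and $P'$ is $(1-\omega)P$ plus a mass $\omega$ on the word that always advances. That word earns nothing, so $\mathcal V^*_{v_0}=(1-\omega)\mathcal V^*_{u_0}$. The path $u_0,u_1,o_1$ shows that $\mathcal V^*_{u_0}\ge\rho^2H/4$. With Thm. 3 and Lemma 6, we get

$$\tfrac14\rho^2H\omega\ \le\ |\mathcal V^*_{u_0}-\mathcal V^*_{v_0}|\ \le\ H\,d_{\rm S}(u_0,v_0)\ \le\ H\omega.$$

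To estimate the earlier bound, test the EMD against the 1-Lipschitz function $\kappa(\cdot,v_{t+1})$. This gives

$$\kappa(u_t,v_t)\ge\tfrac\rho2\big[\kappa(u_{t+1},v_{t+1})+m_t\,\kappa(o_t,v_{t+1})\big].$$

Since $\kappa(o_0,o_1)=1$, we have $\kappa(o_t,v_{t+1})\ge\rho(1-m_{t+1})/2$ for $t\le n-2$. Hence

$$\liminf_{\omega\to0}\frac{\delta^*_{\rm S}(u_0,v_0)}{\omega}\ge\frac{\rho^2}4\sum_{t=0}^{n-2}\rho^t>\frac{\rho^2H}7.$$

On this MDP with $O(H)$ states, the new bound is within a factor $4/\rho^2$ of the true value difference. For small $\omega$, the earlier bounds exceed that difference by a factor of at least $\rho^2H/7$.

### 5.2 Effect of the Horizon and the Distance

The second family shows that Thm. 5 is sharp throughout its range. Horizons below 100 need no example, since $\Gamma\le100$ there.

**Theorem 6 (Sharpness)** *For every $H\ge100$ and $k\in(0,1]$, there is an MDP with $O(H^4)$ states, one action per state and rewards in $\{0,1\}$, that has states $u,v$ for which $\delta=\delta^*_{\rm S}(u,v)=\bar\kappa(u,v)$ satisfies*

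$$2^{-14}k\le\delta\le k\qquad\text{and}\qquad d_{\rm S}(u,v)\le\frac{640\,\delta}{\Gamma(\delta)}.$$

*Proof.* Put $n=\lceil H\rceil$ and

$$\lambda=\min\Big\{1,\sqrt{\ln(e/k)/n}\Big\},\qquad y=\frac k{64},\qquad\omega=\frac y{\lambda n}.$$

Note that $\lambda n\ge\Gamma(k)\ge1$. Let $q$ be a power of 2 with $2n\le q<4n$. Let $\chi:\mathbb F_q\to\{\pm1\}$ take each value equally often.

*The laws.* Let $P$ be uniform on $\mathbb F_q^n$. Put $L_t=\prod_{i\le t}(1+\lambda\chi(w_i))$ and $P'=(1-\omega+\omega L_n)P$. The total variation distance between $P$ and $P'$ is at most $\omega$. For a prefix $w$ of length $t$,

$$P'(\sigma\mid w)=\frac{1+\lambda m_t\chi(\sigma)}q,\qquad m_t=\frac{\omega L_t}{1-\omega+\omega L_t}.$$

We will use the bounds

$$\omega L_t-\omega^2L_t^2\le m_t\le2\omega L_t,\qquad\mathbb E_PL_t=1,\qquad\mathbb E_PL_t^2=(1+\lambda^2)^t\le e/k.\tag{11}$$

*The MDP.* Define a hash $h(w)\in\mathbb F_q^2$ by $h(\emptyset)=(0,0)$ and

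$$h(w\sigma)=\big(\sigma,\ h_1(w)\sigma+h_2(w)\big).$$

For $|w|<n$, let $u_w$ record $|w|$ and $h(w)$. In a separate set of states, let $v_w$ record these data and the number of letters of $w$ with $\chi=1$. This information determines the transitions required in Lemma 6. All these states have reward 0.

By Hoeffding's inequality, a Hamming ball of radius $n/4$ covers at most a fraction $e^{-n/8}$ of $\{0,1\}^n$. Since $q^2\le16n^2\le e^{n/8}$, we can greedily assign binary codewords of length $n$ to the hashes so that any two differ in more than $n/4$ places. For $|w|=n$, let $u_w=v_w$ begin a deterministic path, one for each hash, whose rewards spell the codeword of $h(w)$. All paths end in a common loop with reward 0.

There are $O(n^2q^2)=O(H^4)$ states. For $u=u_\emptyset$ and $v=v_\emptyset$, Lemma 6 gives $d_{\rm S}(u,v)\le\omega$.

*The upper bound on $\delta$.* Couple the next letters maximally for as long as the words agree. By Eq. 11, the words differ with probability at most $\sum_{t<n}\mathbb E_P[\lambda m_t/2]\le y$. So Eq. 10 gives $\delta\le y\le k$.

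*The lower bound on $\delta$.* Take any stepwise coupling. Each letter can be read off the state that it leads to, so this is also a stepwise coupling of the words. They agree with probability at most

$$\sum_w\prod_{t<n}\min\big\{P(w_{t+1}\mid w_{\le t}),\,P'(w_{t+1}\mid w_{\le t})\big\}\le\mathbb E_Pe^{-I},$$

where $I=\lambda\sum_{t<n}m_t\mathbf 1_{\chi(w_{t+1})=-1}$. Eq. 11 and Minkowski's inequality give

$$\mathbb E_PI\ge\frac y2\Big(1-\frac e{64}\Big),\qquad\mathbb E_PI^2\le\frac{4y^2e}k=\frac{ey}{16}.$$

Since $1-e^{-I}\ge I-I^2/2$, the words differ with probability at least $y/3$.

The hashes differ just after the first differing letter. Two distinct hashes can become equal at the next step only if both chains draw the same letter, and at most one letter has this effect. The first chain draws uniformly, so this has conditional probability at most $1/q$ per step. As $n/q\le1/2$, the final hashes differ with probability at least $y/6$.

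In that event, the rewards differ at more than $n/4$ times before time $2n$. For $H\ge100$ we have $\rho^{2n}\ge e^{-2(H+1)/(H-1)}\ge1/8$. Eq. 10 therefore gives

$$\delta\ge\frac y6\cdot(1-\rho)\,\frac n4\cdot\frac18\ge\frac y{192}\ge2^{-14}k.$$

*The gain.* We conclude that $d_{\rm S}(u,v)\le y/(\lambda n)\le192\,\delta/\Gamma(k)$. Finally, $\Gamma(\delta)\le\sqrt{1+14\ln2}\;\Gamma(k)$, and $192\sqrt{1+14\ln2}<640$. □

For $k=1$, the earlier value bounds are of order $H$, like the trivial bound, while Thm. 3 gives at most $\sqrt H/64$. The gain grows as $k$ decreases and reaches order $H$ at $k=e^{-H}$.

## 6 Conclusion and Future Work

We strengthened the value bounds of [Wang *et al.*, 2019], and their known refinement by mixed actions, by carrying an imbalance of mass through the recursion. The new state bound is optimal among convex pairwise invariants on every MDP. Its largest gain at distance $k$ has order $\min\{H,\sqrt{H\ln(e/k)}\}$.

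The distance $d_{\rm S}$ equals the supremum of the value differences over the games of Sec. 4.3, but the difference for a single reward function may be smaller. Two questions remain open. The first is how much constraints on three or more states can add. The second is whether a fixed number of scalars per pair can approximate $d_{\rm S}$ within a constant factor.
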